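# One surrogate constraint gives small branch-and-bound trees for Gaussian binary quadratically constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex binary quadratically constrained quadratic program (QCQP) has a convex reformulation with one surrogate constraint whose continuous relaxation attains the Lagrangian bound. That guarantee concerns only the root of the branch-and-bound tree. We bound the whole tree for random instances with $n$ variables and $J\le n^{1/3}$ constraints. The costs and constraint matrices are independent centered Gaussians, and the constant terms have absolute value at most $n$. With probability at least $1-e^{-J}-o(1)$, the Lagrangian gap is $O(J^2\ln^2n/n)$, and best-bound search on the best reformulation uses $n^{O(J)}$ nodes under every variable branching rule. For fixed $J$ the tree is therefore polynomial. Two lower bounds, valid with probability $1-O(e^{-\Omega(J)})-o(1)$, show what the surrogate and its optimization contribute. If the constraints are convexified separately, even anew at each node, then $2^{\Omega(J^2)}$ nodes are needed once $J$ exceeds a constant multiple of $\ln n$. Minimum eigenvalue convexification at the root needs $2^{\Omega(\sqrt{Jn})}$ nodes, however many surrogates are added.

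**Keywords** Binary QCQP · Quadratic convex reformulation · Surrogate constraint · Branch-and-bound · Probabilistic analysis

## 1 Introduction

We study the problem

$$
(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad g_j(x)=x^TQ_jx+h_j\le0,\ \ j=1,\dots,J,\qquad x\in\{0,1\}^n,
$$

where the $Q_j$ are symmetric and may be indefinite. Linear terms in the constraints are carried by the diagonals of the $Q_j$.

A quadratic convex reformulation (QCR) adds multiples of $x_i^2-x_i$ to each function until it is convex, so that a convex integer solver can be applied. Hammer and Rubin [12] used the minimum eigenvalue for this purpose. Billionnet and Elloumi [4] chose the multiples by semidefinite programming (SDP). Quadratic constraints were treated with additional variables in [5,11]. Zheng, Pan and Cui [16] showed that one additional constraint suffices to attain the Lagrangian bound. This constraint is a convexified nonnegative combination of the $g_j$, and one SDP finds its coefficients.

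For random *linear* binary programs, much more is known than the quality of the root bound. Dyer and Frieze [9] proved an integrality gap of $O(\ln^2n/n)$ for packing problems with a fixed number of constraints. Dey, Dubey and Molinaro [8] deduced that ordinary branch-and-bound has polynomial trees on these instances. Borst, Dadush, Huiberts and Tiwari [6] obtained $n^{\mathrm{poly}(J)}$ nodes for $J$ Gaussian linear constraints. The smoothed analysis of Beier and Vöcking [3] also concerns perturbed linear data. For continuous QCQP, Burer and Ye [7] gave a random model in which the SDP relaxation is exact. We know of no corresponding tree bound for convex reformulations of nonconvex binary QCQP.

### 1.1 Research motivation and main contribution

Remark 1 of [16] points out that a reformulation which is best at the root need not be best at any other node. The experiments there nevertheless favor it over simpler reformulations. This raises two questions. Can one constraint, computed once, keep the entire tree small? How much is lost if the surrogate is omitted, or if it is convexified by an eigenvalue?

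We answer both questions in the following model.

**Assumption 1** The vector $c$ is standard Gaussian. The $Q_j$ belong to the Gaussian orthogonal ensemble: the entries above the diagonal are $N(0,1)$ and the diagonal entries are $N(0,2)$. All these variables are independent. The $h_j$ are deterministic, with $|h_j|\le n$.

Each $Q_j$ then has about $n/2$ negative eigenvalues, and the unconstrained minimizer violates each constraint with constant probability. Under Assumption 1, and for any $K$ with $J\le K\le n^{1/3}$, we prove the following.

- With probability at least $1-e^{-K}-o(1)$, problem $(P)$ is feasible and its Lagrangian gap is $O(K^2\ln^2n/n)$ (Theorem 1).
- With the same probability, the reformulation of [16] has a best-bound tree with $n^{O(K)}$ nodes under every variable branching rule (Theorem 2).
- With probability $1-O(e^{-\Omega(J)})-o(1)$, variable branching needs $2^{\Omega(\sqrt{Jn})}$ nodes after minimum eigenvalue convexification. If $J$ is at least a constant times $\ln n$, it needs $2^{\Omega(J^2)}$ nodes when the constraints are convexified separately and no surrogate is used (Theorem 3).

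Thus, for large $J$, the one extra constraint replaces the exponent of the tree size by at most its square root, up to a logarithmic factor.

The main difficulty is that the reduced costs of a quadratic Lagrangian depend on its minimizer, which depends on all the data. Section 2 deals with this by a first-moment argument over all approximate local minimizers. Section 3 bounds the Lagrangian gap, Sect. 4 bounds the trees, and Sect. 5 concludes.

**Notations** We write $v(P)$ for the optimal value, $e$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm. The principal submatrix of $M$ on $S$ is $M_S$, and $d(T)=\sum_{i\in T}d_i$. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line. All $o(1)$ terms are uniform in $J$, $K$ and $h$ as $n\to\infty$. Assumption 1 holds throughout, and

$$J\le K\le n^{1/3},\qquad k=K\ln n .$$

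## 2 The Lagrangian of a random instance

### 2.1 The reformulation and its multipliers

For $u\in\mathbb R^J$ and $w\in\mathbb R^n$, put $Q(u)=\sum_ju_jQ_j$ and

$$
q_{u,w}(x)=u^Tg(x)+\sum_iw_i(x_i^2-x_i),\qquad
\Omega=\{(u,w):u\ge0,\ Q(u)+\mathrm{Diag}(w)\succeq0\}.
$$

The reformulation of [16] convexifies the $J$ original constraints and adds $q_{u,w}(x)\le0$ for some $(u,w)\in\Omega$. Our $w$ has the opposite sign to the one used there. Let

$$
v(u,w)=\min_{x\in[0,1]^n}\{c^Tx+q_{u,w}(x)\},\qquad v_L=\sup_\Omega v(u,w).
$$

Then $v_L$ is the Lagrangian bound, and the SDP in Theorem 2 of [16] carries out this maximization. We call the reformulation a *best QCR* if $v(u,w)\ge v_L-1/n$.

We also use

$$
L_u(x)=c^Tx+u^Tg(x),\qquad D(u)=\min_{x\in\{0,1\}^n}L_u(x).
$$

For a binary point $x$, define the Jacobian columns and the reduced costs by

$$
a_i=\big(2(Q_jx)_i\big)_{j\le J},\qquad \rho_i=(1-2x_i)(c_i+u^Ta_i).
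$$

Whenever $x+\Delta\in[0,1]^n$,

$$
L_u(x+\Delta)-L_u(x)=\sum_i\rho_i|\Delta_i|+\Delta^TQ(u)\Delta .\tag{1}
$$

Two standard estimates follow from Gaussian concentration and a net of the unit sphere [15].

**(G1)** For a fixed index set $S$, with probability at least $1-e^{-t}$, all unit vectors $\theta\in\mathbb R^J$ satisfy $\|Q(\theta)_S\|\le C\sqrt{|S|+J+t}$.

**(G2)** Let $b_1,\dots,b_m$ be independent $N(0,I_J)$ vectors, with $m\ge CJ$. With probability at least $1-2e^{-\kappa m}$, the matrix with these columns has norm at most $3\sqrt m$, and $\sum_i(\theta^Tb_i)_+\ge m/4$ for all unit $\theta$.

With probability $1-o(1)$ we have, for all unit $\theta$ and all $S$,

$$
\|c\|\le2\sqrt n,\quad \|Q(\theta)\|\le C\sqrt n,\quad \lambda_{\min}(Q(\theta))\le-\sqrt n,\quad \|Q(\theta)_S\|\le C\sqrt{|S|\ln n+J}.\tag{2}
$$

The second and fourth bounds follow from (G1) and a union bound. The third follows from a net and the concentration of $\lambda_{\min}$ near $-2\sqrt n$.

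Let $x^0$ be the indicator vector of $\{i:c_i<0\}$, so that $D(0)=c^Tx^0$. With probability $1-o(1)$, we have $n/3\le e^Tx^0\le2n/3$.

**Lemma 1** *There is an absolute constant $C_0$ such that, with $U=C_0\sqrt K/n$ and with probability at least $1-e^{-K}-o(1)$,*

$$\min\{L_u(x):x\in\{0,1\}^n,\ x\ge x^0\}\le D(0)-1\qquad\text{whenever }\|u\|\ge U.$$

*Proof* The left side is concave in $u$ and equals $D(0)$ at $u=0$. It therefore suffices to treat $\|u\|=U$.

Condition on $c$. With probability at least $1-e^{-K}$, we have $\|g(x^0)\|\le Cn\sqrt K$. Let $T$ index the $m=\lfloor Un^{3/2}/24\rfloor$ smallest positive costs. With probability $1-o(1)$, these costs are at most $3m/n$.

The columns $a_i$ at $x^0$, for $i\in T$, are independent centered Gaussians with covariance $4(e^Tx^0)I$. Switch on those $i\in T$ with $u^Ta_i<0$. By (1), (G1) and (G2), simultaneously for all such $u$, the resulting value of $L_u$ is at most

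$$
D(0)+CUn\sqrt K+\frac{3m^2}{n}-\frac{Um\sqrt n}{4}+CUm^{3/2}
\le D(0)+CC_0K-(1-o(1))\frac{C_0^2K}{192}.
$$

Choose $C_0$ large. □

### 2.2 Reduced costs at a Lagrangian minimizer

The next lemma shows that the reduced costs, after a shift of order $k/n$, dominate the quadratic part of the Lagrangian.

**Lemma 2** *There is an absolute constant $C_1$ such that the following holds with probability $1-o(1)$, where $\tau=C_1k/n$. For every $u$ with $\|u\|\le U$ and every binary minimizer $x$ of $L_u$, the numbers $d_i=\rho_i+\tau$ satisfy:*

(a) *$d_i\ge\tau/2$, and $\#\{i:d_i\le t\}\le Cnt$ for all $t>0$;*

(b) *for $C_1k\le m\le n$, at least $\kappa m$ indices $i>n/2$ have $x_i=0$ and $\rho_i\le m/n$;*

(c) *$|\Delta^TQ(u)\Delta|\le\frac1{10}\sum_id_i\Delta_i^2$ for all $\Delta\in\mathbb R^n$;*

(d) *if $m\ge C_1k$ and $d(T)\le m^2/n$, then $\|\sum_{i\in T}(1-2x_i)a_i\|\le Cm\sqrt n$;*

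(e) *$x_i=1$ whenever $c_i<-1$.*

We first record three consequences of (a). The $i$th smallest $d_i$ is at least $\kappa i/n$. Hence

$$
\sum_i1/d_i\le Cn\ln n,\qquad \sum_i(t-d_i)_+\le Cnt^2,\tag{3}
$$

and, for $m\ge1$,

$$
\text{at most }e^{Cm}\text{ sets }T\text{ have }d(T)\le m^2/n,\text{ and each has }|T|\le Cm.\tag{4}
$$

Indeed, the number of such sets is at most $e^m\prod_i(1+e^{-nd_i/m})\le e^{Cm}$.

*Proof of Lemma 2* **Step 1: passing to fixed $u$ and $x$.** Assume (2). At a minimizer, flipping one variable gives $\rho_i\ge-Q(u)_{ii}\ge-Ck/n$.

Take a net of mesh $n^{-4}$ in the ball $\|u\|\le U$, with at most $e^{4k}$ points. Replacing $u$ by a nearest net point changes $\rho$ and $Q(u)$ by $O(n^{-3})$, which is negligible compared with $\tau$. It is thus enough to prove the assertions, with slightly better constants, for all *candidates*. These are pairs of a net point $u$ and a binary $x$ such that $z=c+2Q(u)x$ satisfies

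$$
\|z\|\le3\sqrt n,\qquad \rho_i=(1-2x_i)z_i\ge-t_0\ \text{ for all }i,\qquad\text{where } t_0=Ck/n .
$$

Fix $u$ and $x$. The vector $z$ is centered Gaussian with covariance

$$\Sigma=\sigma^2I+4\|u\|^2xx^T,\qquad \sigma^2=1+4\|u\|^2e^Tx\in[1,2].$$

On $\|z\|\le3\sqrt n$, its density is at most $\exp(2\|u\|^2(x^Tz)^2)\le e^{CK}$ times the density of $N(0,\sigma^2I)$. Under the latter law, the inequalities $\rho_i\ge-t_0$ have probability at most $2^{-n}e^{nt_0}$.

Summing over $x$ and the net bounds the expected number of candidates by $e^{C_2k}$, where $C_2$ does not depend on $C_1$. This yields the following principle.

> **(T)** Suppose that, for each fixed pair $(u,x)$, a property fails with conditional probability at most $e^{-(C_2+1)k}$. Then with probability $1-o(1)$ it holds for every candidate. For a property of $z$, the conditional probability is computed under $N(0,\sigma^2I)$, given $\rho_i\ge-t_0$ for all $i$. For a property of the matrices, it is computed under their true law given $z$.

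The same summation excludes all $x$ whose proportion of ones lies outside $[1/3,2/3]$ in either half of the indices, since these form an $e^{-\kappa n}$ fraction of the cube.

**Step 2: proof of (a) and (b).** Under the conditioned product law, the $\rho_i$ are independent. Their densities are at most $1$ on $[-t_0,\infty)$ and at least $1/5$ on $[0,1]$. By Chernoff's inequality, the required upper and lower counts at level $m/n$ fail with probability at most $2e^{-\kappa m}$. Sum over the integers $m\ge C_1k/2$, take $C_1$ large enough that also $t_0\le\tau/4$, and apply (T). The constants in (a), (b), (3) and (4) do not depend on $C_1$.

**Step 3: proof of (c).** Condition on a value of $z$ that satisfies (a). The matrices then equal their conditional mean plus a centered Gaussian whose covariance is at most the unconditional one. By Anderson's inequality [2], every unconditional tail bound for a seminorm also holds for this centered part.

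Put $\zeta=\Sigma^{-1}z$, so that $\|\zeta\|\le3\sqrt n$. Gaussian regression gives

$$
\mathbb E[\Delta^TQ(u)\Delta\mid z]=4\|u\|^2(\Delta^Tx)(\Delta^T\zeta),\tag{5}
$$

$$
\mathbb E[\Delta^TQ_jx\mid z]=2u_j\big((e^Tx)\,\Delta^T\zeta+(\Delta^Tx)(x^T\zeta)\big).\tag{6}
$$

Consider the ellipsoid $\sum_id_i\Delta_i^2\le1$. Its radius is at most $\sqrt{2/\tau}$. By (3), its Gaussian width is at most $C\sqrt{n\ln n}$, and the same bound holds for $|\Delta^Tx|$ on it. Thus (5) is $O(\sqrt{K/n})$ on the ellipsoid.

By Chevet's inequality [15], the expected supremum of $|\Delta^TQ(u)\Delta|$ over a symmetric set is at most $C\|u\|$ times the product of its radius and its Gaussian width. With Gaussian concentration, the centered part is therefore at most

$$
CU\sqrt{n\ln n/\tau}+CU\sqrt k/\tau\le C/\sqrt{C_1}+o(1),
$$

except with probability $e^{-(C_2+1)k}$. Take $C_1$ so large that this is below $1/20$.

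**Step 4: proof of (d) and (e).** For a vector $\Delta$ determined by $z$, (6) shows that the conditional mean of $\sum_i\Delta_ia_i$ has norm at most $C\sqrt{Kn}\,\|\Delta\|$. Hence

$$
\Big\|\sum_i\Delta_ia_i\Big\|\le C\sqrt{n(K+t)}\,\|\Delta\|
$$

except with conditional probability $e^{-t}$. Apply this with $t=Cm$ to the sets in (4), and sum over integers $m$. Then (T) gives (d).

Applying it to the unit vectors gives $\|a_i\|\le C\sqrt{nk}$, so $|u^Ta_i|=o(1)$ for all $i$. If $c_i<-1$ and $x_i=0$, then $\rho_i\le-1+o(1)$, which is impossible for a candidate. This proves (e). □

## 3 Tightness of the Lagrangian bound

We construct a feasible point by switching on $O(k)$ variables of small reduced cost at a Lagrangian minimizer. This follows the plan used for linear programs in [6,9]. Here it requires a subset sum estimate that is linear in $J$, and multipliers chosen so that the cheap columns remain random.

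### 3.1 A subset sum estimate

Second-moment estimates for signed sums of Gaussian vectors appear in [14], and their combination with concentration goes back to [10]. We apply both repeatedly in order to reach a distant target.

**Lemma 3** *For every constant $B$ there is a constant $B'$ with the following property. Let $z\in\mathbb R^J$ satisfy $\|z\|\le Bk$, and let $b_1,\dots,b_N$ be independent $N(0,I_J)$ vectors, where $N\ge B'k$. With probability $1-o(1)$, some set $S$ satisfies $\|z+\sum_{i\in S}b_i\|\le1/n$.*

*Proof* Pair the vectors and select one from each pair. Half-sums and half-differences are independent, and the total of $O(k)$ half-sums has norm $o(k)$ with probability $1-o(1)$. After rescaling and changing $B$, it suffices to treat signed sums of $O(k)$ standard Gaussian vectors.

**Step 1: second moment.** Put $\varepsilon=1/20$. Let $A$ be a standard Gaussian $J\times m$ matrix with $m\ge J/\varepsilon^2$. Suppose that $\|z\|=rm$ with $r\le\varepsilon$, and that $me^{-\varepsilon m/J}\le\eta\le\varepsilon m$. Let $Z$ count the vectors $\xi\in\{\pm1\}^m$ with $\|z+A\xi\|\le\eta$.

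A ball of radius $\eta$ contains a cube of side $2\eta/\sqrt J$. Each $\xi$ therefore succeeds with probability $p\ge e^{-2\varepsilon m}$.

Consider two sign vectors with overlap $\omega=\xi^T\xi'/m$. If $|\omega|\le1/2$, their joint density at two points of the target ball is at most

$$
(2\pi m)^{-J}(1-\omega^2)^{-J/2}\exp\big(-[(1-\omega)\|z\|^2-3\|z\|\eta]/m\big).
$$

Each marginal density on that ball is at least $(2\pi m)^{-J/2}\exp(-(\|z\|+\eta)^2/(2m))$. So both succeed with probability at most $p^2\exp(J\omega^2+r^2m\omega+\eta)$.

For $|\omega|>1/2$ use the bound $p$. Such pairs form a fraction at most $2e^{-m/8}$. Averaging over $\omega$ with the Cauchy–Schwarz inequality gives

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le(1-4J/m)^{-1/4}e^{r^4m+\eta}+2e^{-m/40}.\tag{7}
$$

**Step 2: one reduction.** Take $\eta=me^{-\varepsilon m/J}$. By (7), the function $f(A)=\min_\xi\|z+A\xi\|$ is at most $\eta$ with probability at least $\exp(-C-r^4m-\eta)$. This function is $\sqrt m$-Lipschitz. Gaussian concentration then gives, with probability at least $1-1/k$,

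$$
f(A)\le C_3m\Big(r^2+e^{-\varepsilon m/(2J)}+\sqrt{(\ln k)/m}\Big).\tag{8}
$$

**Step 3: iteration.** Put $r_0=\min\{\varepsilon,1/(16C_3)\}$, $\ell=\lceil\log_2\log_2k\rceil$ and $m_t=2^t\lceil Mk/2^\ell\rceil$. Then $m_t\ge2^tMJ/3$. Choose the constant $M$ so large that $\|z\|\le r_0m_\ell$ and $e^{-\varepsilon m_t/(2J)}\le r_0^{2^{t+1}}$ for all $t$, and that $m_0\ge J/\varepsilon^2$. Let $\nu=\sqrt{(\ln k)/m_0}=O(\ln k/\sqrt k)$.

Apply (8) to fresh blocks of sizes $m_\ell,m_{\ell-1},\dots,m_1$, each time with the current residual as $z$. The ratio of the residual norm to the next block size stays at most $2C_3(2r_0^2+\nu)\le r_0$.

Next use fresh blocks of sizes $m_0,m_1,\dots,m_{\ell-1}$. The ratios obey $r_{t+1}\le C_3(r_t^2+r_0^{2^{t+1}}+\nu)$. By induction, $r_t\le2r_02^{-2^t}+2C_3\nu$. Thus $r_\ell^4m_\ell=o(1)$.

Finally, apply (7) to one more block of size $m_\ell$, with $\eta=1/n$. Its right side is $1+o(1)$. We have used $O(k)$ vectors, and the total failure probability is $2\ell/k+o(1)=o(1)$. □

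### 3.2 Choice of the multipliers

At optimal Lagrange multipliers, $L_u$ usually has several binary minimizers. We avoid this by a small convexification. Let $F=\{i\le n/2:c_i<-1\}$ and $\Phi=\{y\in[0,1]^n:y_i=1\text{ for }i\in F\}$. For $\tau'=C_4k/n$, with a large constant $C_4\ge C_1$, define

$$
R_u(y)=L_u(y)+\tau'\sum_i(y_i^2-y_i),\qquad \widetilde D(u)=\min_{y\in\Phi}R_u(y).
$$

Let $u^*$ be the unique maximizer of $\widetilde D(u)-\|u\|^2/2$ over $u\ge0$. Let $\bar x$ be the lexicographically first binary minimizer of $L_{u^*}$ on $\Phi$.

**Lemma 4** *Suppose that (2) and the conclusions of Lemmas 1 and 2 hold. Then:*

(a) *$\|u^*\|<U$, $L_{u^*}(\bar x)=D(u^*)$, and $D(u)-Ck^2/n\le\widetilde D(u)\le D(u)$ for $\|u\|\le U$;*

(b) *$R_{u^*}$ has a unique minimizer $\bar y$ on $\Phi$, and $\bar y$ differs from $\bar x$ in at most $Ck$ coordinates;*

(c) *the vector $\bar g=g(\bar y)-u^*$ satisfies $\bar g\le0$, $u^{*T}\bar g=0$ and $\|\bar g-g(\bar x)\|\le Ck\sqrt n$.*

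*Proof* Let $\|u\|\le U$, and let $x$ be a binary minimizer of $L_u$. It lies in $\Phi$ by Lemma 2(e). For $y\in\Phi$, put $\Delta=y-x$ and $t_i=|\Delta_i|$. By (1) and Lemma 2(c),

$$
R_u(y)-L_u(x)\ge\sum_i(0.9d_i-2\tau')t_i.\tag{9}
$$

With (3), this gives the bounds on $\widetilde D$. In particular $\widetilde D(0)=D(0)-o(1)$, so Lemma 1 gives $\|u^*\|<U$. This proves (a).

Now take $u=u^*$ and $x=\bar x$, and let $y$ minimize $R_u$. From (9) and (3), $\sum_id_it_i\le Cn\tau'^2$. Let $T$ be the support of $\Delta$. For $i\in T$, decreasing $t_i$ cannot improve $y$, so $2|(Q(u)\Delta)_i|\ge d_i-2\tau'$. Lemma 2(c) also gives

$$\sum_i(Q(u)\Delta)_i^2/d_i\le\tfrac1{100}\sum_id_it_i^2 .$$

Hence the indices of $T$ with $d_i\ge4\tau'$ have total weight at most $Cn\tau'^2$. By Lemma 2(a), so do the others. Therefore $d(T)\le Cn\tau'^2$ and $|T|\le Cn\tau'$, with $C$ independent of $C_4$.

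Two minimizers thus differ on a set $S$ with $|S|\le Cn\tau'$. By (2), $\|Q(u)_S\|\le C\sqrt{C_4}\,k/n<\tau'$ if $C_4$ is large. So $R_u$ is strictly convex on the segment between them, and they coincide. This proves (b).

By Danskin's theorem, $\nabla\widetilde D(u^*)=g(\bar y)$. The first two claims of (c) are then the optimality conditions for $u^*$. The linear part of $g(\bar y)-g(\bar x)$ is a convex combination of sums over subsets of $T$, and Lemma 2(d) bounds it by $Ck\sqrt n$. By (2), the quadratic part has norm $O(k^{3/2}\sqrt{\ln n})=o(k\sqrt n)$. □

### 3.3 The gap

**Theorem 1** *Under Assumption 1, let $J\le K\le n^{1/3}$. With probability at least $1-e^{-K}-o(1)$, problem $(P)$ is feasible and*

$$v(P)-v_L\le CK^2\ln^2n/n .$$

*Proof* Write $u=u^*$, and take $d$, $\rho$ and $a_i$ at $\bar x$. By Lemma 2(c), $(u,d/10)\in\Omega$. By (1) and (3),

$$v_L\ge v(u,d/10)\ge D(u)-\sum_i(\tau-0.9d_i)_+\ge D(u)-Ck^2/n .$$

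It remains to find a feasible point of cost at most $D(u)+Ck^2/n$.

**Step 1: the remaining randomness.** Condition on $c_i$ for $i\le n/2$. This fixes $F$, and $|F|\ge n/20$ with probability $1-o(1)$.

For a fixed set $I$ of indices greater than $n/2$, define $u(I)$ in the same way as $u^*$, with the added restriction $y_I=0$. It depends only on data that involve no index of $I$. Let $E_I$ be the event that $I$ is exactly the set of indices $i>n/2$ at which all minimizers of $R_{u(I)}$ on $\Phi$ vanish.

Suppose that, at some multiplier, all minimizers on $\Phi$ vanish on $I$. Then the restricted and unrestricted dual functions have the same superdifferential there. It follows that the events $E_I$ partition the probability space, and that $u^*=u(I)$ on $E_I$.

Fix $I$ and put $u=u(I)$. Let $\theta=u/\|u\|$, or the first unit vector if $u=0$. Expose the following:

- all data that involve no index of $I$;
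- the entries $Q(\theta)_{il}$ for $i\in I$ and $l\notin F$;
- the sums $c_i+2\sum_{l\in F}Q(u)_{il}$ for $i\in I$.

These determine $L_u$ on $\Phi$. Hence they determine $E_I$, $\bar x$ and the $\rho_i$ for $i\in I$. Let $I'=\{i\in I:\bar x_i=0\}$, and also expose all data that involve no index of $I'$. On $E_I$, this determines $g(\bar x)$ and, when $\bar y$ is unique, $\bar g$.

Given this information, the columns $a_i$ for $i\in I'$ are independent Gaussians with means of the form $\mu_i\theta$. Their variance is $4e^T\bar x$ in directions orthogonal to $\theta$, and $4|F|/(1+4\|u\|^2|F|)$ along $\theta$. Both are $\Theta(n)$ when $\|u\|\le U$. Moreover, for $i,l\in I'$, the components of $((Q_j)_{il})_{j\le J}$ orthogonal to $\theta$ keep their original law and are independent of these columns.

**Step 2: cheap centered columns.** Let $m=Mk$, with a large constant $M$, and let $N=\{i\in I':\rho_i\le m/n\}$. Lemmas 2 and 4 give

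$$\kappa m\le|N|\le Cm,\qquad d(N)\le Cm^2/n,\qquad \sum_{i\in N}|\theta^Ta_i|\le Cm\sqrt n .$$

By Step 1, $\sum_{i\in N}|\theta^Ta_i-\mu_i|\le C|N|\sqrt n$ with probability $1-o(1)$. Hence at least half of the indices in $N$ have $|\mu_i|\le C\sqrt n$. These constants do not depend on $M$.

Put $\gamma=\max_{S\subseteq N}|1_S^TQ(\theta)1_S|$, where $1_S$ is the indicator vector of $S$. By (2), $\gamma=o(k\sqrt n)$. By Lemma 2(c), $\|u\|\gamma\le d(N)/10$.

The bounds on $\|u\|$, $|N|$, $d(N)$, $\mu_i$ and $\gamma$, as well as Lemma 4(b) and (c), are statements about the exposed information. They hold outside an event of probability $e^{-K}+o(1)$. We fix exposed data for which they hold.

If $|\mu_i|\le C\sqrt n$, the density of $a_i$ is at least a constant times that of the centered Gaussian obtained by halving the variance along $\theta$. Rejection sampling therefore selects, with probability $1-o(1)$, at least $\kappa m$ indices of $N$ whose columns are independent and have this centered law.

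**Step 3: the feasible point.** Put $\beta=k\ln n$. The vector

$$p=\bar g-g(\bar x)-\beta e-\gamma\theta$$

has norm at most $Ck\sqrt n$ for large $n$, with $C$ independent of $M$. Choose $M$ large and apply Lemma 3 after a linear change of coordinates. With probability $1-o(1)$, there is $S\subseteq N$ with $\|\sum_{i\in S}a_i-p\|\le1$.

Let $x'=\bar x+1_S$. The quadratic part of $g(x')-g(\bar x)$ is $(1_S^TQ_j1_S)_{j\le J}$. Its component along $\theta$ has size at most $\gamma$. We chose $S$ without using the orthogonal component, which is therefore Gaussian with coordinate variances $O(k^2)$. With probability $1-o(1)$, all its coordinates are at most $\beta/2$ in absolute value. Since $\theta\ge0$,

$$\bar g-2\beta e-2\gamma\theta\le g(x')\le\bar g\le0 .$$

So $x'$ is feasible. Using $u^T\bar g=0$ and $e^Tu\le\sqrt J\,U$, we obtain

$$
c^Tx'=L_u(x')-u^Tg(x')\le D(u)+1.1\,d(N)+2\beta\sqrt J\,U+2\gamma\|u\|\le D(u)+Ck^2/n .\qquad\square
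$$

## 4 Size of the branch-and-bound tree

We consider branching on single variables. The bound of a node is the value of its continuous relaxation. A tree is *complete* if every leaf is infeasible or has bound at least $v(P)$.

### 4.1 The best QCR

Best-bound search never branches on a node whose bound exceeds $v(P)$ [8, Lemma 1]. We count the other nodes. The SDP may return a vector $w$ quite different from the one used in Theorem 1, so the argument has to apply to every best QCR.

**Theorem 2** *Under Assumption 1, let $J\le K\le n^{1/3}$. With probability at least $1-e^{-K}-o(1)$, best-bound search solves every best QCR of $(P)$ with at most $n^{CK}$ nodes. This holds for every choice of branching variables and every convexification of the $J$ original constraints.*

*Proof* Let $(u,w)$ define a best QCR, and put $L=c^Tx+q_{u,w}$. Since

$$D(u)\ge v(u,w)\ge v_L-1/n\ge D(0)-1/n,$$

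Lemma 1 gives $\|u\|<U$. Let $x$ be a binary minimizer of $L_u$, with $d$ as in Lemma 2. By Theorem 1, there is $\Gamma\le Ck^2/n$ such that $L\ge v(P)-\Gamma$ on $[0,1]^n$. Also $L(x)=D(u)\le v(P)$.

Consider a node with bound at most $v(P)$. Its face of the box contains a point $y=x+\Delta$ with $L(y)\le v(P)$. With $t_i=|\Delta_i|$, (1) gives

$$
\Gamma\ge L(y)-L(x)=\sum_i\big[(\rho_i-w_i)t_i+w_it_i^2\big]+\Delta^TQ(u)\Delta.\tag{10}
$$

Let $H=\{i:w_i>d_i/2\}$. Move from $x$ halfway to $y$ in the coordinates of $H$ only. This lowers $L$ by at most $\Gamma$, so Lemma 2(c) yields

$$
\tfrac12\sum_{H}(\rho_i-w_i)t_i+\tfrac14\sum_{H}w_it_i^2+\tfrac1{40}\sum_{H}d_it_i^2\ge-\Gamma .
$$

The bracketed terms of (10) with $i\in H$ therefore sum to at least $-2\Gamma+\frac15\sum_Hd_it_i^2$.

For $i\notin H$, the bracketed term is

$$\rho_it_i-w_it_i(1-t_i)\ge(d_i/2-\tau)t_i\ge d_it_i^2/4-(\tau-d_i/4)_+ .$$

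Substituting these bounds in (10), and using (3) and Lemma 2(c), we get

$$\tfrac1{10}\sum_id_it_i^2\le3\Gamma+Cn\tau^2\le Ck^2/n .$$

Round $y$ to a nearest binary point. This point lies in the face of the node, and it differs from $x$ on a set $T$ with $d(T)\le4\sum_id_it_i^2\le Ck^2/n$. By (4), there are at most $e^{Ck}$ such points.

Nodes of equal depth have disjoint faces. Hence at most $(n+1)e^{Ck}$ nodes are branched on, and the tree has $n^{O(K)}$ nodes. □

For fixed $J$ and $\delta>0$, the choice $K=J+\ln(1/\delta)$ gives a polynomial tree with probability at least $1-\delta-o(1)$.

### 4.2 Comparison with other reformulations

**Theorem 3** *Under Assumption 1, let $J\le n^{1/3}$. With probability at least $1-Ce^{-\kappa J}-o(1)$, both of the following hold.*

(i) *Suppose $J\ge C\ln n$. Let each node use the $J$ constraints $g_j(x)+\sum_iw_{ji}(x_i^2-x_i)\le0$, each convex in the free variables. The coefficients may depend on the instance and on the node. Then every complete tree has at least $2^{\kappa J^2}$ nodes.*

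(ii) *Let the relaxation consist of any number of constraints $q_{\theta,\lambda e}(x)\le0$ with $(\theta,\lambda e)\in\Omega$. Then every complete tree has at least $2^{\kappa\sqrt{Jn}}$ nodes.*

*Proof* Take $K=J$, and use $u^*$, $\bar x$ and $\bar g$ from Lemma 4.

**Step 1: the multipliers are not small.** Put $b=g(x^0)/n$. Given $x^0$, its coordinates are independent Gaussians with means in $[-1,1]$ and variances $\Theta(1)$. Outside probability $Ce^{-\kappa J}$, we have $\kappa J\le\|b_+\|^2\le CJ$.

Consider $u=\alpha b_+/n$, with a small constant $\alpha$. Put $t_i=|u^Ta_i|+\|Q(u)\|$, with the columns taken at $x^0$. By (1),

$$D(u)\ge D(0)+\alpha\|b_+\|^2-\sum_i(t_i-|c_i|)_+ .$$

By (2), $\sum_it_i^2\le C\alpha^2\|b_+\|^2$. With probability $1-o(1)$, all these columns have norm at most $C\sqrt{nk}$, so $\max_it_i=o(1)$.

The $|c_i|$ are independent of $x^0$ and of the matrices. Given the latter, the terms $(t_i-|c_i|)_+$ are independent, with means at most $t_i^2$ and variances at most $t_i^3$. Chebyshev's inequality gives $D(u)\ge D(0)+\kappa J$ for small $\alpha$.

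By Lemma 4(a) and the definition of $u^*$, also $D(u^*)\ge D(0)+\kappa J$. Since $D(u^*)\le L_{u^*}(x^0)$, we get $nb^Tu^*\ge\kappa J$.

For any fixed $\varepsilon>0$ there is a constant $B$ such that $\|(b-Be)_+\|\le\varepsilon\sqrt J$ outside probability $e^{-\kappa J}$. Then $b^Tu^*\le Be^Tu^*+\varepsilon\sqrt J\,U$. Taking $\varepsilon$ small gives

$$
e^Tu^*\ge\kappa J/n,\qquad \|u^*\|\ge\kappa\sqrt J/n.\tag{11}
$$

**Step 2: a set of cheap variables.** Fix small constants $\delta$ and $\delta'\le\delta^2$, in that order. Let $s$ be an integer with $C_5k\le s\le n^{2/3}$, where $C_5$ is large in terms of $\delta$ and $\delta'$.

We claim that, with probability $1-o(1)$, there is a set $N$ of $s$ indices with $\bar x_i=0$ and $\rho_i\le Cs/n$ such that the matrix $A=(a_i)_{i\in N}$ satisfies

$$
\|A\|\le C\sqrt{sn},\qquad \|Ae\|\le\delta's\sqrt n,\qquad \|A^T\theta\|_1\ge\kappa s\sqrt n\ \text{ for all unit }\theta,\tag{12}
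$$

and, for all unit $\theta$ and all $j$,

$$
\|Q(\theta)_N\|\le C\sqrt s,\qquad |e^T(Q_j)_Ne|\le\delta s^{3/2},\qquad \min_{\xi\in\{\pm1\}^N}\xi^T(Q_j)_N\xi\le-\tfrac12s^{3/2}.\tag{13}
$$

To prove this, apply (T). For a candidate $(u,x)$, let $N$ index the $s$ smallest $\rho_i$ with $x_i=0$. This set is determined by $z$, and Lemma 2(b) bounds its reduced costs.

Given $z$, the columns of $A$ are independent Gaussians with means of norm $o(1)$ and a common covariance whose eigenvalues are $\Theta(n)$. The matrices $(Q_j)_N$ are independent of $z$. So (G1), (G2) and Gaussian tail bounds give every assertion except the last, with failure probability $e^{-\Omega(s)}$.

For the last assertion, choose each sign in turn opposite to $\sum_{l<i}(Q_j)_{il}\xi_l$. The quadratic form then equals the trace minus $2\sum_{i\le s}|Z_i|$, where the $Z_i\sim N(0,i-1)$ are independent. Its mean is below $-s^{3/2}$ for large $s$, and concentration applies. Since $s\ge C_5k$, (T) proves the claim.

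**Step 3: points in the node relaxations.** Call a node *shallow* if it fixes at most $\delta's$ variables of $N$, and all its other fixed variables agree with $\bar x$. Let $N'\subseteq N$ be its free variables in $N$.

For $\delta'$ small, (12) gives $\sum_{i\in N'}|\theta^Ta_i|\ge\kappa s\sqrt n$ for all unit $\theta$. The image of $[-\delta,\delta]^{N'}$ under $A$ therefore contains a ball of radius $\kappa\delta s\sqrt n$. The fixed coordinates, the vector $Ae/2$ and the vector $\bar g-g(\bar x)$ together cause a displacement of at most $C\sqrt{\delta'}s\sqrt n$.

Hence, for each $p$ with $\|p\|\le\delta's\sqrt n$, the face of the node contains a point $\bar x+y$ such that $y$ is supported on $N$ and

$$|y_i-\tfrac12|\le\delta\ \ (i\in N'),\qquad Ay=\bar g-g(\bar x)+p .$$

Put $r=(y^TQ_jy)_{j\le J}$. By (1) and Lemma 4,

$$
g(\bar x+y)\le p+r,\qquad c^T(\bar x+y)\le D(u^*)+Cs^2/n-p^Tu^*.\tag{14}
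$$

Since $\|y_N-e/2\|\le2\delta\sqrt s$, (13) gives $|r_j|\le C\delta s^{3/2}$ and $\|r\|\le Cs^{3/2}$.

**Step 4: the two relaxations.** For (i), take $s=\lfloor\kappa_1J^2\rfloor$ and $p=s^{3/2}e/20$, with a small constant $\kappa_1$. The assumptions on $J$ give $s\ge C_5k$ and $\|p\|\le\delta's\sqrt n$.

Fix $j$, let $\xi$ attain the minimum in (13), and put $f_i=\xi_i\sqrt{y_i(1-y_i)}$. The vector $f$ is supported on free variables, and $\|f-\xi/2\|\le2\delta\sqrt s$. Convexity of the $j$th constraint gives

$$\sum_iw_{ji}y_i(1-y_i)\ge-f^T(Q_j)_Nf\ge(1/8-C\delta)s^{3/2}.$$

For small $\delta$ this exceeds $p_j+r_j$, so $\bar x+y$ is feasible for the node. By (11), $p^Tu^*\ge\kappa Js^{3/2}/n$. This exceeds $Cs^2/n$ when $\kappa_1$ is small.

For (ii), take $s=\lfloor\kappa_1\sqrt{Jn}\rfloor$ and $p=\delta's\sqrt n\,u^*/\|u^*\|$. Constraints with $\theta=0$ hold on the whole box. Scale the others so that $\|\theta\|=1$, which forces $\lambda\ge\sqrt n$ by (2). Then

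$$q_{\theta,\lambda e}(\bar x+y)\le\|p\|+\|r\|-s\sqrt n/5<0 .$$

By (11), $p^Tu^*\ge\kappa\delta's\sqrt{J/n}$, which again exceeds $Cs^2/n$ when $\kappa_1$ is small.

In both cases, (14) shows that every shallow node has bound below $D(u^*)\le v(P)$. No such node is a leaf of a complete tree. Descend from the root, following $\bar x$ on variables outside $N$ and taking both branches on variables in $N$. This reaches at least $2^{\lfloor\delta's\rfloor}$ nodes. □

## 5 Concluding remarks

In the Gaussian model of Assumption 1, a surrogate constraint computed once at the root controls the whole search. With the probabilities stated above, the tree sizes compare as follows.

| Reformulation | Number of nodes | Range of $J$ |
|---|---|---|
| Best QCR with one surrogate | at most $n^{O(J)}$ | $J\le n^{1/3}$ |
| Separate convexification, even at every node | at least $2^{\Omega(J^2)}$ | $C\ln n\le J\le n^{1/3}$ |
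| Minimum eigenvalue, with any surrogates | at least $2^{\Omega(\sqrt{Jn})}$ | $J\le n^{1/3}$ |

The proofs also explain the difference. The nonconvexity of a surrogate scales with $\|u\|$, because independent matrices partly cancel. Separate convexification pays for $e^Tu$, which is larger by a factor of order $\sqrt J$. The eigenvalue method gives every variable the same perturbation, whereas the SDP can put large perturbations on variables that their reduced costs already hold at a bound.

The results are asymptotic, and the constants have not been optimized. They do not cover the test instances of [16], whose coefficients are integers with nonzero mean. It remains open whether the exponent $J\ln n$ is tight, and whether a similar bound holds for sparse random matrices.
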